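# Direct Loss Minimization with a Polylogarithmic Approximation Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct loss minimization trains a structured predictor on its task loss by means of loss-adjusted inference. It was proposed in the hope that local minima would do less harm than the inconsistency of convex surrogates. The main contribution of this paper is a theorem confirming this hope for a variant of the method. Take any output space with $m$ parts, Gaussian part features, and arbitrary reference labels. Using polynomially many examples and calls to an inference routine, the method finds a weight vector whose expected Hamming loss is within a factor $O(\log^3 m)$ of the best possible, up to an arbitrarily small additive error. In the same setting structural SVMs and CRFs can lose a factor of order $\sqrt m$, and local minima of the task loss can lose an unbounded factor. The proof rests on a dimension-free mixing inequality for a Markov chain on labels, whose rates are the boundary integrals underlying the loss gradient theorem.

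## 1 Introduction

Many systems predict an alignment, a parse, a matching or a path by maximizing a score that is a sum over parts. We identify an output with its set of parts, so that the output space is a set $\mathcal Y\subseteq\{0,1\}^m$. An input is a matrix $x\in\mathbb R^{m\times d}$ with one row of features for each part. The feature map is $\phi(x,y)=x^\top y$, and a weight vector $w$ makes the prediction

$$y_w(x)=f(xw),\qquad f(s)=\operatorname*{argmax}_{y\in\mathcal Y}\; s\cdot y. \tag{1}$$

The set $\mathcal Y$ may be exponentially large, and we access it only through the inference routine $f$. Performance is measured by the Hamming loss $L(y,\hat y)=|y-\hat y|^2$. Given examples $(x,y)$ from an unknown distribution, the training problem is to approach

$$\mathrm{OPT}=\min_{|w|=1}\ \mathbb E\,[L(y,y_w(x))]. \tag{2}$$

McAllester, Hazan and Keshet [14] noted the lack of polynomial algorithms with reasonable approximation guarantees for problems of this form. They proved that a perceptron-like update built from loss-adjusted inference tends to the gradient of the expected loss as the adjustment vanishes. Such updates are now used to train networks containing combinatorial solvers [17, 13, 19]. Related non-convex objectives are known to be consistent when they are minimized globally [15, 10]. None of these results bounds the loss that an efficient training procedure reaches.

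Some restriction is unavoidable, even for binary classification. Under average-case hardness assumptions, no constant factor is achievable for arbitrary inputs [5], and the exact optimum cannot be approached in polynomial time for Gaussian inputs [9]. We follow the usual course of restricting the inputs and leaving the labels free. The entries of $x$ are independent standard Gaussians, and the distribution of $y$ given $x$ is arbitrary.

Under assumptions of this kind, constant factors are known for halfspaces [2] and for a scalar output with a monotone link [20]. For $K$ classes, time polynomial in $K$ suffices for error $\tilde O(K^{3/2}\sqrt{\mathrm{OPT}})$ [7] and, more recently, $\tilde O(K\cdot\mathrm{OPT})$ [8]. These multiclass results allow a separate weight vector for each class, and [8] allows log-concave inputs. But in (2) the number of classes is exponential. They also concern the exact-match loss, which gives no information when every reference label has a few wrong parts.

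We show that (2) can be approximated within $O(\log^3 m)$ for every output space. To our knowledge, no factor smaller than a power of $m$ was known for general $\mathcal Y$. Two difficulties arise that are absent in binary classification. A small change of $w$ can replace most parts of the optimal structure, a phenomenon known as chaos [4], so the loss can be nearly flat away from the optimum. Also, parts that matter little to the loss can dominate the expected feature vector, which misleads the usual convex surrogates.

## 2 A Perceptron-Like Training Method

The toward-better rule of [14] moves $w$ along $\phi(x,y_{\rm direct})-\phi(x,y_w(x))$, where $y_{\rm direct}$ maximizes $w^\top\phi(x,\tilde y)-\epsilon L(y,\tilde y)$. We make three changes. We perturb the scores with Gaussian noise, we average several loss-adjusted outputs, and we choose the adjustment weight from the data instead of sending it to zero. Perturbed inference appears in [3, 13]. Matching the noise level to a shrinking bound on the angle to the optimum is an idea we take from [20].

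Fix a unit vector $w$, a score weight $\kappa\ge0$, an adjustment weight $\epsilon>0$, a number $\alpha\in(0,1)$ and an integer $n$. Given $(x,y)$, draw independent standard Gaussian vectors $z,z_1,\dots,z_n\in\mathbb R^m$. Set $v_0=y_w(x)$, and for $i=1,\dots,n$ compute

$$\hat y_i=f\Big(\kappa\,xw+\sqrt\alpha\,z+\sqrt{1-\alpha}\,z_i+\epsilon\,(y-v_{i-1})\Big),\qquad v_i=\frac{\hat y_1+\dots+\hat y_i}{i}. \tag{3}$$

This is loss-adjusted inference. Up to a constant, the term added to the score of $\tilde y$ is $-\frac\epsilon2\big(L(y,\tilde y)-L(v_{i-1},\tilde y)\big)$. It pulls toward the reference label in those respects in which the earlier outputs have missed it. With $\Pi$ the projection orthogonal to $w$, the update direction is

$$g=\frac1\epsilon\,\Pi\,\big(\phi(x,v_n)-\phi(x,y_w(x))\big). \tag{4}$$

The schedule is given by

$$J=\ln(8000\,m^{3/2}),\qquad \alpha=\frac1J,\qquad \theta_k=\frac\pi2\Big(\frac78\Big)^k,\qquad h_k=\frac{\theta_k}{80\,J\,m^{3/2}} .$$

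In round $k$, let $\epsilon$ range over the powers of two in $[m^{-1/2},\,2^{15}m]$, and let $\kappa$ range over a grid of mesh $h_k$ in $[\cot\theta_k,\,\cot(\theta_k/2)]$. For each pair $(\kappa,\epsilon)$, average (4) at $w=w^k$ over $n$ fresh examples. Let $\hat g$ be the longest of these averages and set

$$w^{k+1}=\cos(\theta_k/4)\,w^k+\sin(\theta_k/4)\,\hat g/|\hat g| . \tag{5}$$

If $\hat g=0$ we keep $w^k$. For a target accuracy $\delta$, a run stops at the first $K$ with $88\,m^{3/2}\theta_K\le\delta$. For a failure probability $\beta$, we make $O(\log(2/\beta))$ runs from each of two opposite unit vectors. We return the iterate with the smallest loss on a hold-out set.

## 3 The Approximation Theorem

We prove the result for any finite $\mathcal Y\subset\mathbb R^m$ with at least two elements such that

$$1\le |y-y'|^2\le m\qquad\text{for all distinct } y,y'\in\mathcal Y. \tag{6}$$

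This includes every nontrivial subset of $\{0,1\}^m$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\mathcal Y$ satisfy (6) and let $L(y,\hat y)=|y-\hat y|^2$. Let $(x,y)$ have any distribution on $\mathbb R^{m\times d}\times\mathcal Y$ under which the entries of $x$ are independent standard Gaussians. For $\delta,\beta\in(0,1)$ and a suitable $n=\mathrm{poly}(m,d,1/\delta)$, the method of Section 2 returns, with probability at least $1-\beta$, a unit vector $w$ with*

$$\mathbb E\,[L(y,y_w(x))]\ \le\ C\log^3(2m)\cdot\mathrm{OPT}+\delta .$$

*The numbers of examples, arithmetic operations and calls to $f$ are polynomial in $m$, $d$, $1/\delta$ and $\log(2/\beta)$.*

Let $w^*$ attain (2) and write $y^*=y_{w^*}(x)$. Consider a unit vector $w$ at angle $\theta\in(0,\pi/2]$ from $w^*$, and write $w^*=\cos\theta\,w+\sin\theta\,u$ with $u$ a unit vector orthogonal to $w$. Then $a=xw$ and $b=xu$ are independent standard Gaussian vectors, and

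$$y_w(x)=f(a),\qquad y^*=f(\cot\theta\;a+b).$$

The variance of a vector will mean the trace of its covariance. Define

$$N=N(\theta)=\mathbb E\,|f(a)-y^*|^2,\qquad D=\mathbb E\operatorname{Var}(y^*\mid a).$$

The expected loss of $w$ is at most $2N+2\,\mathrm{OPT}$, so it suffices to make $N$ small.

**Lemma 1.** *The function $N$ is nondecreasing on $[0,\pi/2]$ and $N(\theta)\le4N(\theta/2)$. Moreover $D\ge N/2\ge\theta/10$ and $\mathbb E[b\cdot y^*]\le\theta m$.*

*Proof.* Let $c_j$ be the squared $L^2$ norm of the degree $j$ Hermite component of $f$. Then $N=2\sum_jc_j(1-\cos^j\theta)$ and $D=\sum_jc_j(1-\cos^{2j}\theta)$. This gives monotonicity and $D\ge N/2$.

Put $a_t=\cos t\,a+\sin t\,b$. The triangle inequality in $L^2$ through $f(a_{\theta/2})$ gives $N(\theta)\le4N(\theta/2)$. Next let $\ell=\lceil\pi/\theta\rceil\le5/\theta$. Almost surely $f(a)\neq f(-a)$, so two consecutive terms of $f(a_0),f(a_{\pi/\ell}),\dots,f(a_\pi)$ differ. By (6), $1\le\ell N(\pi/\ell)\le5N/\theta$.

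Finally, $\mathbb E[b\mid a_\theta]=\sin\theta\,a_\theta$. For any fixed $y^0\in\mathcal Y$ this gives $\mathbb E[b\cdot y^*]=\sin\theta\;\mathbb E[a_\theta\cdot(y^*-y^0)]\le\theta m$. $\square$

We now identify the limit of the inner loop (3). Let $\bar f(s)=\mathbb E f(s+\sqrt{1-\alpha}\,z_1)$ and $\sigma=\sqrt\alpha/\epsilon$.

**Lemma 2.** *For each $p\in\mathbb R^m$ the equation $v=\bar f(\epsilon(p-v))$ has a unique solution $v=T(p)$, and*

$$(T(p)-T(p'))\cdot(p-p')\ \ge\ |T(p)-T(p')|^2 . \tag{7}$$

*The output of (3) satisfies $\mathbb E\,|v_n-T(y+\kappa a/\epsilon+\sigma z)|^2\le m/n$.*

*Proof.* An argmax satisfies $(f(s)-f(s'))\cdot(s-s')\ge0$, so $\bar f$ has the same monotonicity property. The map $\bar f$ is continuous with values in the convex hull of $\mathcal Y$, so a solution exists by Brouwer's theorem. For solutions $v,v'$ at $p,p'$, monotonicity gives $(v-v')\cdot(p-v-p'+v')\ge0$. This proves uniqueness and (7).

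Condition on $(x,y,z)$, and put $p=y+\kappa a/\epsilon+\sigma z$ and $v=T(p)$. We have $i(v_i-v)=(i-1)(v_{i-1}-v)+(\hat y_i-v)$. Given the past, the last term has mean $\bar f(\epsilon(p-v_{i-1}))-\bar f(\epsilon(p-v))$, whose inner product with $v_{i-1}-v$ is nonpositive. Since $|\hat y_i-v|^2\le m$, the quantity $i^2\,\mathbb E|v_i-v|^2$ grows by at most $m$ in each step. $\square$

Define $V_a(y)=\mathbb E_z\,T(y+\kappa a/\epsilon+\sigma z)$. By Jensen's inequality $V_a$ also satisfies (7). Since $\Pi x^\top$ is independent of $a$, the second term of (4) has mean zero. The limiting expected update, and its counterpart with the label $y^*$, are therefore

$$G=\frac1\epsilon\,\Pi\,\mathbb E\big[x^\top V_a(y)\big],\qquad G^*=\frac1\epsilon\,\Pi\,\mathbb E\big[x^\top V_a(y^*)\big].$$

The core of the proof is the following pair of estimates, proved in Sections 3.2 and 3.3.

**Lemma 3.** *For every $\theta\in(0,\pi/2]$ we have $N\le22\,m^{3/2}\theta$. For every pair $(\kappa,\epsilon)$ we have $G^*=Su$ with $S\ge0$. If $\theta_k/2<\theta\le\theta_k$, then some pair tried in round $k$ has $S\ge N/(1024J)$.*

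**Lemma 4.** *If $\theta_k/2<\theta\le\theta_k$ and $\mathrm{OPT}\le N$, then every pair tried in round $k$ has $|G-G^*|\le9\sqrt{J\,N\cdot\mathrm{OPT}}$.*

*Proof of Theorem 1.* We have $\mathbb E|g|^2\le m^2d/\epsilon^2$. By Lemma 2 and Cauchy–Schwarz, $|\mathbb Eg-G|^2\le m^2d/(n\epsilon^2)$. Thus each average computed by the method estimates its $G$ with mean squared error at most $2m^3d/n$. A run computes $\mathrm{poly}(m,1/\delta)$ averages. By Markov's inequality and a union bound, a polynomial $n$ puts all of them within $\theta_K/(204800J)$ of their targets with probability at least $1/2$.

Consider a run on this event whose starting point is within $\pi/2$ of $w^*$. Let $C_0=(9\cdot20480)^2$. If some iterate has $N\le C_0J^3\,\mathrm{OPT}$, its loss is at most $(2C_0J^3+2)\mathrm{OPT}$. Otherwise we show by induction that the angle $\theta$ between $w^k$ and $w^*$ is at most $\theta_k$.

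If $\theta\le\theta_k/2$, the step (5) leaves an angle of at most $3\theta_k/4$. So suppose $\theta>\theta_k/2$, and put $\eta=N/(10240J)$. The sampling error is at most $\eta/2$ by Lemma 1, and $|G-G^*|\le\eta/2$ by Lemma 4. By Lemma 3, every average is then within $\eta$ of a nonnegative multiple of $u$, and the longest has length at least $9\eta$. Hence $\big|\hat g/|\hat g|-u\big|\le2/9$. A step along $u$ itself would leave an angle of at most $3\theta_k/4$. The error in direction adds at most $\frac\pi2\cdot\frac{\theta_k}4\cdot\frac29<\theta_k/8$. This completes the induction.

The last iterate then has loss at most $44\,m^{3/2}\theta_K+2\,\mathrm{OPT}\le\delta/2+2\,\mathrm{OPT}$. In either case the run contains a good iterate, and repetition makes this so with probability $1-\beta/2$. Losses lie in $[0,m]$, so by Hoeffding's inequality a hold-out set of polynomial size selects an iterate within $\delta/2$ of the best with probability $1-\beta/2$. $\square$

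### 3.1 A Markov Chain on Labels

Fix $c\in\mathbb R^m$. We will later take $c=\cot\theta\;a$. Let $\mathcal Z$ be the vertex set of the convex hull of $\mathcal Y$. For a standard Gaussian $b$, the law $\mu$ of $f(c+b)$ is positive exactly on $\mathcal Z$. Let $A(y,y')$ be the integral of the Gaussian density over the boundary between the cells where $f(c+b)=y$ and $f(c+b)=y'$. It is positive exactly on the edges of the polytope.

Consider the continuous-time Markov chain on $\mathcal Z$ whose generator $Q$ has jump rates

$$Q(y,y')=\frac{A(y,y')}{\mu(y)\,|y-y'|}.$$

It is irreducible and reversible for $\mu$. Write $P_\tau=e^{\tau Q}$, write $\langle\cdot,\cdot\rangle$ for the inner product of vector-valued functions in $L^2(\mu)$, and let $\iota(y)=y$. The Dirichlet form is

$$\mathcal E(U,V)=-\langle U,QV\rangle=\sum_{\{y,y'\}}\frac{A(y,y')}{|y-y'|}\,(U(y)-U(y'))\cdot(V(y)-V(y')).$$

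The outward normal from the cell of $y$ toward that of $y'$ is $(y'-y)/|y'-y|$. The divergence theorem on each cell therefore gives

$$\mathbb E\,[\,b\cdot V(f(c+b))\,]=\mathcal E(V,\iota). \tag{8}$$

The generator also describes loss-adjusted inference. For $\psi:\mathcal Z\to\mathbb R$, let $\mu_\psi$ be the law of the maximizer over $\mathcal Z$ of $(c+b)\cdot y+\psi(y)$. Then $\mu_{t\psi}(y)$ is the Gaussian measure of

$$\{b:\ (y'-y)\cdot(c+b)\le t(\psi(y)-\psi(y'))\ \text{ for all }y'\in\mathcal Z\}.$$

No three vertices are collinear, so the bounding hyperplanes are distinct. Adding the first-order contributions of the facets shows that the derivative of $\mu_{t\psi}(y)$ at $t=0$ is $-\mu(y)\,Q\psi(y)$. This is the boundary computation behind the loss gradient theorem [14]. It is also the formula for the Hessian in semi-discrete optimal transport [11].

The constraints above are jointly linear in $(b,t)$. Prékopa's theorem [16] states that marginals of log-concave functions are log-concave, so $t\mapsto\ln\mu_{t\psi}(y)$ is concave. The infinitesimal adjustment therefore controls finite ones:

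$$\ln\frac{\mu_\psi(y)}{\mu(y)}\ \le\ -Q\psi(y). \tag{9}$$

We use (9) to prove a mixing inequality that involves neither $m$ nor $|\mathcal Z|$. The chain is a discrete analogue of the mirror Langevin diffusion, and the first half of the proof parallels the Bregman transport analysis of that diffusion in [1]. Log-concavity is applied to the same transport functional in [6]. Let

$$I(\tau)=\sum_p\mu(p)\,\mathrm{KL}\big(P_\tau(p,\cdot)\,\|\,\mu\big),\qquad D_c=\operatorname{Var}f(c+b).$$

**Lemma 5.** *For each $\tau>0$ there is a random triple $(p,q,\zeta)$ in which $p$ has law $\mu$, the law of $q$ given $p$ is $P_\tau(p,\cdot)$, and $\zeta$ is a standard Gaussian vector independent of $p$. The triples can be chosen so that the expected score gap*

$$\Gamma(\tau)=\mathbb E\Big[\max_{y\in\mathcal Y}\,(c+\zeta)\cdot y-(c+\zeta)\cdot q\Big]$$

*satisfies*

$$\int_0^\infty\tau\,I(\tau)\,d\tau\ \le\ \int_0^\infty\Gamma(\tau)\,d\tau\ \le\ 4D_c .$$

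*Proof.* We first prove the left inequality for any such triples. Define

$$\Lambda(\psi)=\mathbb E\max_{y\in\mathcal Z}\big((c+b)\cdot y+\psi(y)\big)-\mathbb E\max_{y\in\mathcal Z}\,(c+b)\cdot y,\qquad \Lambda^*(\nu)=\sup_\psi\big(\mathbb E_\nu\psi-\Lambda(\psi)\big).$$

The function $\Lambda$ is convex and differentiable with gradient $\mu_\psi$. It commutes with adding constants, and $\Lambda(\psi)-\max\psi$ is bounded below. So $\Lambda^*$ is finite, convex and nonnegative on probability vectors. When $\nu$ is positive, the supremum is attained at some $\psi$ with $\mu_\psi=\nu$, and this $\psi$ is a subgradient of $\Lambda^*$ at $\nu$.

Let $\nu_\tau=P_\tau(p,\cdot)$, which is positive for $\tau>0$, and let $\psi_\tau$ be a corresponding maximizer. The function $\Lambda^*(\nu_\tau)$ is locally Lipschitz in $\tau>0$. Wherever it is differentiable, (9) gives

$$\frac d{d\tau}\Lambda^*(\nu_\tau)=\mathbb E_{\nu_\tau}[Q\psi_\tau]\le-\mathrm{KL}(\nu_\tau\|\mu).$$

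Next, given $p$, use $\zeta$ in place of $b$ in the definition of $\Lambda(\psi)$, and bound the first maximum below by its value at $q$. This shows that $\Lambda^*(\nu_\tau)$ is at most the expected score gap given $p$. Averaging both facts over $p$ gives $\int_\tau^\infty I\le\Gamma(\tau)$. Integration in $\tau$ proves the left inequality.

To construct the triples we use Föllmer's drift, in the following form (see [12]). Let the law of a path $(B_t)_{t\le1}$ have density $F(B_1)$ relative to standard Brownian motion, where $F$ is bounded above and below by positive constants. Under this law put $\xi(t)=\mathbb E[B_1-B_t\mid B_t]/(1-t)$. Then $B_t-\int_0^t\xi$ is a standard Brownian motion and $\mathbb E\int_0^1|\xi|^2=2\,\mathbb E\ln F(B_1)$.

Now let $B$ be a standard Brownian motion and $Y_0=f(c+B_1)$. Run the chain $(Y_\tau)$ from $Y_0$ with independent randomness. Put

$$\xi_\tau(t)=\frac{\mathbb E[B_1-B_t\mid B_t,Y_\tau]}{1-t},\qquad p=Y_\tau,\qquad q=Y_0,\qquad \zeta=B_1-\int_0^1\xi_\tau(t)\,dt .$$

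By reversibility $(p,q)$ has the required law. Given $p$, the path $B$ has density $P_\tau(f(c+B_1),p)/\mu(p)$. So $\zeta$ is standard Gaussian given $p$, and $\mathbb E\int_0^1|\xi_\tau|^2=2I(\tau)$.

For $\tau<\tau'$, the label $Y_{\tau'}$ is independent of $B$ given $Y_\tau$. Hence $\xi_{\tau'}(t)=\mathbb E[\xi_\tau(t)\mid B_t,Y_{\tau'}]$, and

$$\mathbb E\int_0^1\xi_\tau(t)\cdot\xi_{\tau'}(t)\,dt=2I(\max(\tau,\tau')).$$

The chain is finite and irreducible, so $I$ is bounded and decays exponentially. This justifies the exchanges of integrals below. Put $X=\int_0^\infty\tau I(\tau)\,d\tau$ and $\Xi(t)=\int_0^\infty\xi_\tau(t)\,d\tau$. The last display gives $\mathbb E\int_0^1|\Xi|^2=4X$.

The vectors $\zeta$ and $B_1$ have the same law, and $Y_0$ is optimal for $c+B_1$. Therefore $\Gamma(\tau)=\mathbb E[(Y_0-\mathbb EY_0)\cdot(B_1-\zeta)]$, and

$$X\le\int_0^\infty\Gamma(\tau)\,d\tau=\mathbb E\int_0^1(Y_0-\mathbb EY_0)\cdot\Xi(t)\,dt\le2\sqrt{D_cX}.$$

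It follows that $X\le4D_c$, and then that $\int\Gamma\le4D_c$. $\square$

Since $I$ is nonincreasing, Lemma 5 gives $I(\tau)\le8D_c/\tau^2$. Pinsker's inequality and (6) then give

$$\|P_\tau\iota-\mathbb E_\mu\iota\|_{L^2(\mu)}^2\le\frac m2\,I(\tau)\le\frac{4mD_c}{\tau^2}. \tag{10}$$

### 3.2 The Signal

We prove Lemma 3. For each $a$, form the chain with $c=\cot\theta\;a$. Then $\mu$ is the law of $y^*$ given $a$, and $\mathbb ED_c=D$.

If $u'$ is orthogonal to both $w$ and $u$, then $xu'$ is independent of $(a,y^*)$. So $G^*=Su$ for a scalar $S$. By (8) and (7),

$$\epsilon S=\mathbb E\,[\,b\cdot V_a(y^*)\,]=\mathbb E\,\mathcal E(V_a,\iota)\ \ge\ \mathbb E\,\mathcal E(V_a,V_a)\ \ge0. \tag{11}$$

Expand $\iota$ in orthonormal eigenfunctions of $-Q$, with eigenvalues $\omega_j$ and coefficients $\iota_j\in\mathbb R^m$. Place mass $|\iota_j|^2$ at each $\omega_j>0$, and let $\Omega$ be the average of these measures over $a$. Its total mass is $D$. By (8), Lemma 1 and (10),

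$$\int\omega\,d\Omega\le\theta m\le10\,mD,\qquad \int e^{-\omega\tau}d\Omega\le\frac{16\,mD}{\tau^2}. \tag{12}$$

Integrating $1\le\omega\tau+e^{-\omega\tau}$ with $\tau=8\sqrt m$ gives $D\le8m^{3/2}\theta+D/4$. Hence $N\le2D\le22\,m^{3/2}\theta$.

It remains to find a pair with large $S$. The idea is that $V_a$ must follow the label about as closely as $P_\tau\iota$ does when $\tau$ is of order $1/\epsilon$. This cannot happen at every scale with small Dirichlet energy.

We begin with a comparison inequality. Let $p,q$ be any random labels, and let $\zeta$ be a standard Gaussian vector independent of $(a,p)$. Using a fresh Gaussian $\zeta'$, put $z=\sqrt\alpha\,\zeta+\sqrt{1-\alpha}\,\zeta'$. Given $(a,p,z)$, the vector $\zeta$ is Gaussian with mean $\sqrt\alpha\,z$ and covariance $1-\alpha$ times the identity. Set

$$v=T(p+\kappa a/\epsilon+\sigma z),\qquad \hat y=f(\kappa a+\zeta+\epsilon(p-v)).$$

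The definition of $T$ says that $v=\mathbb E[\hat y\mid a,p,z]$. Optimality of $\hat y$ gives $\epsilon(p-v)\cdot(q-\hat y)\le(\kappa a+\zeta)\cdot(\hat y-q)$. Taking expectations,

$$\epsilon\;\mathbb E\,[(p-v)\cdot(q-v)]\ \le\ \mathbb E\Big[\max_{y\in\mathcal Y}\,(\kappa a+\zeta)\cdot(y-q)\Big]. \tag{13}$$

Assume $\theta_k/2<\theta\le\theta_k$, and take a grid point $\kappa$ within $h_k$ of $\cot\theta$. Let $\tau_1=1/(800m)$ and $\tau_2=10\sqrt m$, so that $\ln(\tau_2/\tau_1)=J$. For $\tau\in[\tau_1,\tau_2]$, let $\epsilon$ be the power of two in $[16/\tau,32/\tau)$. This value is among those tried.

Apply (13) to the triple of Lemma 5, constructed conditionally on $a$. Write $\bar\Gamma$ for the average of $\Gamma$ over $a$. The right side of (13) is at most $\bar\Gamma(\tau)+h_km$. Also $h_km/\epsilon\le h_km^{3/2}\le D/(4J)$, because $D\ge\theta_k/20$.

On the left side we may replace $q$ by $\mathbb E[q\mid a,p,z]$. Write

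$$\mathbb E[q\mid a,p,z]=P_\tau\iota(p)+\tilde q,\qquad v=V_a(p)+\tilde v,$$

where $\tilde q$ and $\tilde v$ have mean zero given $(a,p)$. Conditioning a function of $\zeta$ on $z$ multiplies its degree $j$ Hermite coefficients by $\alpha^{j/2}$. Applied to $\mathbb E[q\mid a,p,\zeta]$, this gives $\mathbb E|\tilde q|^2\le\alpha D$. The fluctuations thus contribute $\mathbb E[|\tilde v|^2-\tilde v\cdot\tilde q]\ge-\alpha D/4$. Since $\alpha=1/J$, we obtain

$$\mathbb E\,\langle\iota-V_a,\ P_\tau\iota-V_a\rangle\ \le\ \frac{\tau\,\bar\Gamma(\tau)}{16}+\frac D{2J}. \tag{14}$$

Let $V_j$ be the coefficients of $V_a$ in the eigenbasis, and put $r=e^{-\omega_j\tau}$. Completing the square and using $1+r\le2$,

$$(\iota_j-V_j)\cdot(r\iota_j-V_j)+8\omega_j\tau|V_j|^2\ \ge\ H(\omega_j\tau)\,|\iota_j|^2,\qquad H(t)=e^{-t}-\frac1{1+8t}.$$

We sum over $j$, noting that $H(0)=0$, and average over $a$. Let $S_{\max}$ be the largest $S$ among the pairs tried. By (11), (14) and $\epsilon\tau\le32$,

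$$256\,S_{\max}+\frac{\tau\,\bar\Gamma(\tau)}{16}+\frac D{2J}\ \ge\ \int H(\omega\tau)\,d\Omega(\omega). \tag{15}$$

Now integrate (15) against $d\tau/\tau$ over $[\tau_1,\tau_2]$. By Lemma 5, the left side gives at most $256JS_{\max}+3D/4$.

For the right side, the integral $\int_0^\infty H(t)\,dt/t$ converges absolutely and equals $\ln8$ minus Euler's constant, which exceeds $1.5$. Integration over all $\tau>0$ would therefore give at least $1.5D$. We have $H(t)\le8t$ and $H(t)\le e^{-t}$. By (12), the range $\tau<\tau_1$ contributes at most $80\,m\tau_1D=0.1D$, and the range $\tau>\tau_2$ contributes at most $8mD/\tau_2^2=0.08D$. Hence

$$256\,J\,S_{\max}\ge(1.5-0.18-0.75)\,D\ge D/2\ge N/4 .$$

This proves Lemma 3. $\square$

### 3.3 The Noise

We prove Lemma 4. Applying Cauchy–Schwarz directly would cost a factor $\sqrt m$, the length of a column of $x$. We avoid this by using the fact that a label blurred by the noise $\sigma z$ carries limited information about $x$. Write $\|\cdot\|_2$ for the $L^2$ norm of a random vector, and $T_a(p)=T(p+\kappa a/\epsilon)$.

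Apply (13) with $p=y^*$, an independent $\zeta$, and $q=f(\kappa a+\zeta)$. The right side vanishes. So $\mathbb E|p-v|^2\le\mathbb E[(p-v)\cdot(p-q)]$, which gives $\|p-v\|_2\le\|p-q\|_2$. Every grid point has the form $\kappa=\cot\theta'$ with $\theta'\le\theta_k\le2\theta$. By the triangle inequality through $f(a)$ and Lemma 1,

$$\|T_a(y^*+\sigma z)-y^*\|_2\le\sqrt N+\sqrt{N(\theta')}\le3\sqrt N .$$

For $r\in[0,1]$ put $y_r=y^*+r(y-y^*)$. The map $T_a$ is 1-Lipschitz by (7), and $\|y-y^*\|_2^2=\mathrm{OPT}\le N$. Hence

$$\mathbb E\,|T_a(y_r+\sigma z)-y^*|^2\le16N,\qquad \mathbb E\,|y_r-f(a)|^2\le4N. \tag{16}$$

Split $\sigma z=\sigma_0z'+\sigma_0z''$, where $\sigma_0=\sigma/\sqrt2$ and $z',z''$ are independent standard Gaussians. Let $M(a,p)$ be the Jacobian of the smooth map $p\mapsto\mathbb E_{z''}T_a(p+\sigma_0z'')$. Its operator norm is at most one. Gaussian integration by parts gives $\sigma_0M=\mathbb E_{z''}[T_a(p+\sigma_0z'')\,z''^\top]$. By Bessel's inequality, $\sigma_0^2\|M\|_F^2\le\operatorname{Var}_{z''}T_a(p+\sigma_0z'')$. For $M_r=M(a,y_r+\sigma_0z')$, the first bound in (16) therefore gives

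$$\mathbb E\|M_r\|_F^2\le16N/\sigma_0^2 .$$

Fix any unit vector $u'$ orthogonal to $w$ and put $b'=xu'$. We compare two joint laws of $(x,y,p)$. In the first, $p=y_r+\sigma_0z'$. In the second, $p=f(a)+\sigma_0z'$. By (16), the relative entropy of the first with respect to the second is at most $2N/\sigma_0^2$.

Under the second law $b'$ is a standard Gaussian independent of $(a,p)$. We use the singular value decomposition of $M$ and the inequality $(1-t/2)^{-1/2}\le e^{t/2}$ for $t\in[0,1]$. Under that law they give

$$\mathbb E\exp\Big(\tfrac14|M(a,p)^\top b'|^2-\tfrac12\|M(a,p)\|_F^2\Big)\le1 .$$

The variational inequality $\mathbb E_{\nu}Z\le\mathrm{KL}(\nu\|\nu')+\ln\mathbb E_{\nu'}e^Z$ transfers this to the first law:

$$\mathbb E\,|M_r^\top b'|^2\le2\,\mathbb E\|M_r\|_F^2+\frac{8N}{\sigma_0^2}\le\frac{80N}{\sigma^2}.$$

Finally, we integrate along the segment from $y^*$ to $y$ and apply Cauchy–Schwarz:

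$$u'\cdot(G-G^*)=\frac1\epsilon\int_0^1\mathbb E\,\big[(M_r^\top b')\cdot(y-y^*)\big]\,dr\le\frac{\sqrt{80\,N\cdot\mathrm{OPT}}}{\epsilon\sigma}.$$

Since $\epsilon\sigma=J^{-1/2}$ and $G-G^*$ is orthogonal to $w$, Lemma 4 follows. This completes the proof of Theorem 1. $\square$

## 4 Extensions: Variable Structure, Correlated Features and Approximate Inference

In alignment and parsing the output space changes from one example to the next. Suppose each example comes with its own set $\mathcal Y$ satisfying (6), drawn independently of $x$, with smaller instances padded by unused parts. We condition on $\mathcal Y$ wherever we conditioned on $a$, and average the Hermite weights in Lemma 1 over $\mathcal Y$. The proof and the guarantee are otherwise unchanged. For example, let the part $(k,t)$ say that phoneme $k$ starts at frame $t$. For a fixed number of phonemes, Hamming loss is then proportional to the alignment loss of [14] with zero tolerance.

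The features may also be correlated. Let $x=\Sigma^{1/2}\tilde xW$, where $\tilde x$ is a standard Gaussian matrix, $W$ is known and invertible, and $\Sigma$ is known with eigenvalues in $[1,\chi]$. Replace $w$ by $Ww$ and each label $y$ by $\Sigma^{1/2}y$, and pad the dimension to $\lceil\chi m\rceil$. Condition (6) then holds, and the loss has changed by a factor of at most $\chi$. The approximation factor becomes $O(\chi\log^3(2\chi m))$.

When exact inference is intractable, one can maximize over the vertex set $\mathcal R$ of a linear programming relaxation in $[0,1]^m$, as in [14]. Fractional vertices may violate the lower bound in (6). We used that bound only to prove $N\ge\theta/5$. An iterate with $N\le\delta/4$ is already good enough, and every other iterate has $N\ge(\delta/2)\,\theta/5$. So we multiply $\tau_1$, the mesh and the sampling tolerance by $\delta/2$, extend the range of $\epsilon$ up to $32/\tau_1$, and again take $J=\ln(\tau_2/\tau_1)$.

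This gives the factor $O(\log^3(2m/\delta))$ for the loss $|y-r|^2$ of the relaxed prediction $r$. For binary $y$, this loss is at most the expected Hamming loss of any unbiased rounding of $r$. Conversely, rounding each coordinate to the nearest integer gives Hamming loss at most $4|y-r|^2$, although the rounded vector need not lie in $\mathcal Y$.

## 5 Comparison with Surrogate Losses and Gradient Descent

The standard convex objectives cannot match Theorem 1.

**Proposition 1.** *For every $k\ge2$ and $d\ge1$ there is an instance of Theorem 1 with $m=k^2+k+1$ and $\mathrm{OPT}\le k+1$ on which every minimizer of the expected CRF log loss, margin-scaled hinge loss or slack-scaled hinge loss [18] has expected Hamming loss at least $k^2/2$. The same holds after adding any nonnegative multiple of $|w|^2$.*

*Proof.* Let $\mathcal Y$ consist of the binary vectors whose first $k^2$ coordinates are equal. Fix a unit vector $e$. The reference label agrees with $y_e(x)$ on these coordinates and disagrees with it on the other $k+1$. So $e$ has loss $k+1$.

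The sum of the first $k^2$ rows of $x$ has standard deviation $k$ in each coordinate. Therefore

$$\mathbb E\big[x^\top(\tfrac12\mathbf 1-y)\big]=\frac{-k+(k+1)}{\sqrt{2\pi}}\;e .$$

This vector is the gradient of the expected log loss at $w=0$. For both hinge losses, the unique maximizing label at $w=0$ is $\mathbf 1-y$. Their gradients are thus $2$ and $2m$ times the same vector. In all three cases the origin is not a minimizer, and convexity forces every minimizer to have $w\cdot e<0$. Such a $w$ mislabels the tied block with probability at least $1/2$. $\square$

On this instance the surrogates mislabel a constant fraction of the parts, while the method of Section 2 mislabels a fraction $O(m^{-1/2}\log^3m)$.

Descent on the task loss itself has no guarantee either, as a familiar example shows. Take $m=1$, $d=2$ and $\mathcal Y=\{0,1\}$. Label $x$ by $y_{e_2}(x)$ when its direction is within a small angle $t$ of $\pm e_1$, and by $y_{e_1}(x)$ otherwise. Then $\mathrm{OPT}\le t/\pi$. A small rotation of $e_2$ changes only predictions that were correct. So $e_2$ is a strict local minimum on the circle, with loss $1/2-t/\pi$. A guarantee like Theorem 1 therefore needs more than the limit $\epsilon\to0$.

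## 6 Open Problems and Discussion

Theorem 1 shows that, for Gaussian part features, efficient inference suffices for efficient training to within a polylogarithmic factor of the best Hamming loss. No margin, noise model, graphical structure or warm start is required. The loss gradient theorem concerns infinitesimal adjustments. Inequality (9) turns the same boundary integrals into a statement about finite adjustments, and Lemma 5 turns that into a global guarantee.

We do not know whether the factor can be made constant. The proof selects one of $O(\log m)$ scales of adjustment and allows the label noise to act in full at that scale. A constant factor may require showing that the noise cannot do so at all scales at once. We have not optimized the constants or the running time, and both are large.

The theorem concerns the modified update (3)–(5). We make no claim for the original single-inference rule. The proof also relies on rotation invariance of the features and on a loss comparable to squared distance between part vectors. Log-concave features, separate weight vectors for different types of parts, latent structure and losses such as BLEU remain open.
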